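# Efficient Hamiltonian Tomography from a Single Quantum Quench

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a local Hamiltonian can be reconstructed, up to scale, in polynomial time from single-qubit measurements on the outcome of one quench: one pure initial state, evolved for one fixed time. The result is a smoothed one. It holds for every Hamiltonian that has no second approximately conserved operator in the ansatz, at every time beyond a polynomial threshold, after inverse-polynomially small random perturbations of the Hamiltonian and of a random product initial state. No thermalization hypothesis is used. A main step is a proof that, for any local Hamiltonian, weak random couplings make a random product state stationary in polynomial time. Without these couplings, and with unrestricted postprocessing, polynomially many copies of one final state still suffice whenever the known multiple-quench protocol is stable.

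---

A quantum simulator is most valuable when its dynamics cannot be reproduced classically, which is also when its Hamiltonian is hardest to check. Li, Zou and Hsieh [1] proposed that one quench should be enough for this purpose. Their procedure solves the conservation laws for the powers $H^m$ between an initial and a final state. They reduced its correctness to the existence of one good example at each system size, and noted that its experimental and computational costs are exponential. They therefore turned to a protocol with roughly one initial state per unknown coupling, which they analyzed using the eigenstate thermalization hypothesis (ETH).

That multiple-quench protocol was recently proved efficient, without ETH, by Cedillo Vayson de Pradenne, Cotler and Huang [2]. Other rigorous methods vary the input or the duration of short evolutions [3–5], or require Gibbs states [3,6]. To our knowledge, no polynomial bound was known for one initial state and one evolution time.

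In this Letter we prove such bounds. The conservation laws for $H^m$ cannot deliver them in general. Suppose the ansatz contains two anticommuting Pauli strings, as the spatially varying models of Ref. [1] do. Some nonzero combination $A$ of the two has equal expectation values in the initial and final states. Since $A^2$ is a multiple of the identity, $A$ then solves the equations of every order.

We use instead the stationarity equations of Bairey, Arad and Lindner [7] (see also Ref. [8]), who applied them to steady and time-averaged states. Two facts have to be established: the equations must be well conditioned, and a pure state at a single polynomial time must nearly satisfy them. We prove both without showing, or assuming, that the system thermalizes.

*Setting.*—Consider $L$ qubits, with $D=2^L$, $\tau=\mathrm{Tr}/D$ and $\|A\|_2^2=\tau(A^\dagger A)$. The size $|P|$ of a Pauli string is the number of qubits on which it acts. The ansatz $V$ is the real span of $n\ge2$ distinct non-identity strings $O_\alpha$ of size at most $k$. No spatial locality is required. We wish to learn
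$$H_0=\sum_{\alpha=1}^n c_\alpha O_\alpha,\qquad |c_\alpha|\le1. \tag{1}$$
As in Refs. [1,2], the error is $|\sin\theta|$, where $\theta$ is the angle between the reconstructed couplings and $c$.

Our only hypothesis on $H_0$ concerns its commutator gap,
$$g=\min\{\|[H_0,A]\|_2:\ A\in V,\ \|A\|_2=1,\ \tau(AH_0)=0\}. \tag{2}$$
By Ref. [2], $g\ge1/\mathrm{poly}(L)$ with high probability for random nearest-neighbor models on the standard lattices, and also for the transverse-field Ising model. Thus the hypothesis allows integrable and strongly disordered systems.

As in the discussion of ansatz errors in Ref. [1], the actual Hamiltonian contains weak stray couplings. We take them to be random:
$$H=H_0+R,\qquad R=\sum_{P\ne 1}\sigma_P\,\xi_P\,P,\qquad L^{-b|P|}\le\sigma_P\le L^{-a|P|}. \tag{3}$$
Here the $\xi_P$ are independent standard Gaussians and $b\ge a\ge3$ are constants. The range allowed for $\sigma_P$ permits power-law decay with distance, and $\mathbb E\|R\|\le6L^{1-a}$.

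The initial state is the normalization of
$$|\Psi\rangle=\mu|\psi_0\rangle+\sum_{j=1}^p|\psi_j\rangle, \tag{4}$$
where the $\psi_j$ are independent random product vectors. It is drawn once and used in every run. It is a matrix product state of bond dimension $p+1$, so a circuit of polynomial size prepares it [9]. For $\mu=L^{K+1}\sqrt p$ it lies, with high probability, within $L^{-K}$ of the product state $\psi_0$. We are then perturbing both inputs of an ordinary product-state quench by inverse-polynomial amounts, in the manner of smoothed analysis [2,5,10].

*Tomography from a single final state.*—Let $\mathcal Q$ be the set of Pauli strings occurring in the commutators $[O_\alpha,O_\beta]$. In the final state, estimate
$$M_{Q\alpha}=\langle i[O_\alpha,Q]\rangle,\qquad Q\in\mathcal Q. \tag{5}$$
Each entry involves one string of size at most $3k$. Output a unit vector $x$ minimizing $\|\hat Mx\|$, where $\hat M$ is the estimate. The protocol makes no use of $\Psi$ or of the evolution time. Our main result is the following.

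**Theorem 1.** *Fix $k$ and $K\ge1$. There are constants $a$ and $C_1$, and for each $b\ge a$ a constant $C_2$, such that the following holds for all large $L$. Let $H_0$ be any Hamiltonian (1) with $g\ge L^{-K}$. Let $p=L^{C_1}$ and $0\le\mu\le L^{K+1}\sqrt p$, and fix any $t\ge L^{C_2}$.*

*Using single-qubit Pauli measurements on $L^{C_2}$ copies of $e^{-iHt}\Psi/\|\Psi\|$, and polynomial classical time, the protocol achieves $|\sin\theta|\le L^{-K}$. It does so with probability at least $1-L^{-K}$ over $R$, $\Psi$ and the measurement outcomes.*

We now describe the two ideas behind the theorem. Complete proofs are in the Supplemental Material.

*Gap of the constraint matrix.*—If the final state is stationary, then $Mc\approx0$. We must exclude a second small singular value, although we know almost nothing about the late-time state.

In a stationary state, the Jacobi identity makes $\langle[A,[H_0,B]]\rangle$ symmetric in $A$ and $B$, and a null vector of $M$ is a null vector of this form. Among the random fluctuations of the state (4) there is one proportional to $H_0$. The evolution cannot erase it, because energy is conserved. It adds to the form a multiple of $\tau([H_0,A]^\dagger[H_0,B])$, which is positive definite on the complement of $H_0$.

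This one fluctuation therefore moves all the eigenvalues in the same direction. Whatever else the state remembers, no eigenvalue is likely to lie near zero. This is the mechanism of Wegner's estimate for disordered systems [11].

*Stationarity from errors in the ansatz.*—General equilibration theorems concern infinite-time averages [12,13], and their finite-time versions typically need exponentially long times [14]. Faster rates are known for Hamiltonians with random eigenbases and in other special settings [15], or under further hypotheses on the spectrum or on correlations [16].

We prove that for *every* $H_0$, every observable with $\|O\|\le1$, and a random product initial state,
$$\mathbb E\left|\frac{d}{dt}\langle O\rangle_t\right|^2\le L^{-K}\qquad\text{at every }t\ge\mathrm{poly}(L). \tag{6}$$
The exponent $K$ is arbitrary, and the threshold depends on it. Expectation values are therefore nearly constant over windows of any prescribed polynomial length. Without $R$ the statement is false, as independent precessing spins show. We do not claim that the values reached are thermal.

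The reason for Eq. (6) is that $H^2$ is, up to a tiny error, another few-body operator. For large $t$, replacing $H$ by $H+(u_1H+u_2H^2)/t$ barely changes its distribution, but it multiplies the evolution by $e^{-i(u_1H+u_2H^2)}$. A transition between energies $x\ne y$ acquires the phase $u_1(x-y)+u_2(x^2-y^2)$. The two coefficients determine $x$ and $y$. Hence different pairs of energy windows dephase, however many energy differences nearly coincide.

*Reconstruction without stray couplings.*—Three statements hold when $R=0$.

- If $H_0$ has nondegenerate gaps, the same protocol works at all times outside a set of exponentially small density. This covers the random chain studied in Ref. [1], whose gaps are almost surely nondegenerate [17].
- If the duration fluctuates from run to run over a window of polynomial length, the protocol works with no condition beyond the commutator gap.
- At any fixed time, polynomially many copies of the final state determine $H_0$ up to scale, provided the multiple-quench protocol has an inverse-polynomial gap at that time. The number of copies grows only logarithmically with $t$. In this case the measurements are global and our postprocessing takes exponential time.

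*Summary.*—The exponential cost found in Ref. [1] is not intrinsic to single-quench tomography. One late-time wave function reveals the Hamiltonian through few-body expectation values and linear algebra.

Our exponents are large, and we have not optimized them. The proof uses the admixture in Eq. (4), and the measurements must resolve it, so exactly unentangled initial states remain open. So do a polynomial-time algorithm at times below our threshold, and a polynomial threshold for strictly nearest-neighbor Hamiltonians.

---

# Supplemental Material

## I. Conventions

The letters $C$ and $c_0$ denote positive absolute constants, and $C_k$ depends only on $k$. For an operator, $\|\cdot\|$ is the operator norm. We identify an element of $V$ with its coefficient vector, and write $V^\perp$ for the orthogonal complement of $H_0$ in $V$. We have
$$n\le(4L)^k,\qquad |\mathcal Q|\le n^2,\qquad \|H_0\|\le n,\qquad \|A\|\le\sqrt n\,\|A\|_2\quad(A\in V).$$

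A random product vector $\psi$ is a tensor product of independent uniformly random unit vectors in $\mathbb C^2$. Its law is invariant under a global phase, and $\mathbb E|\psi\rangle\langle\psi|=1/D$. As in Ref. [1], we use
$$\mathbb E\,\langle\psi|X|\psi\rangle\langle\psi|X'|\psi\rangle=\sum_P3^{-|P|}\tau(PX)\tau(PX'). \tag{S1}$$

## II. Reconstruction from a nearly stationary state

In this section $R$ is any fixed traceless Hermitian operator and $H=H_0+R$. The duration $v$ of a run may be random, the main case being $v=t$. Put
$$\mathcal U(Y)=\mathbb E_v\,e^{iHv}Ye^{-iHv}.$$
This map contracts both norms, and it preserves $\tau(Y)$ and $\tau(HY)$. The final expectation value of $Y$ is $\langle\Psi|\mathcal U(Y)|\Psi\rangle/\|\Psi\|^2$. Define
$$d^2=\sum_{Q\in\mathcal Q}\mathbb E_\psi\langle\psi|\mathcal U(i[H,Q])|\psi\rangle^2,\qquad \Delta=d+2n\|R\|_2,\qquad N=\mu^2+p. \tag{S2}$$

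**Theorem 2.** *Let $g\in(0,1]$ be a lower bound for the commutator gap, let $\delta\in(0,1)$, and let $p\ge C_kn^{14}/(\delta^4g^8)$. With probability at least $1-\delta$ over $\Psi$, every estimate of $M$ with entrywise error at most $\epsilon$ gives*
$$|\sin\theta|\le\frac{C_kn^4N^2}{\delta^2g^3}\left(\Delta+\epsilon+D^{-1/2}\right). \tag{S3}$$

We may assume that the right side is less than one, so that
$$\Delta\le\frac{\delta^2g^3}{C_kn^4N^2}. \tag{S4}$$
Dropping the interference between the terms of $\Psi$ leads to the linear functional
$$z(Y)=\frac1{\sqrt p}\Big[\mu^2\langle\psi_0|\mathcal U(Y)|\psi_0\rangle+\sum_{j=1}^p\langle\psi_j|\mathcal U(Y)|\psi_j\rangle\Big]$$
and to the matrix $Z_{Q\alpha}=z(i[O_\alpha,Q])$. We analyze $Z$ first and restore the interference afterwards.

### A. Analysis of the gap

For $A,B\in V^\perp$ define the Hermitian operator
$$Y_{AB}=-\tfrac12\big([A,[H_0,B]]+[B,[H_0,A]]\big).$$
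Then $S(A,B)=z(Y_{AB})$ is a real symmetric form, which we regard as a matrix on $V^\perp$. Set
$$\kappa=\sqrt{3^kn},\qquad \eta=\frac{\delta g^2}{36\kappa n}.$$
The hypothesis on $p$ gives $\sqrt p\ge8n^4/\eta^2$.

**Lemma 1.** *With probability at least $1-\delta/3$, the matrix $S$ has no eigenvalue in $[-\eta,\eta]$.*

*Proof.* Let $S_j(A,B)=\langle\psi_j|\mathcal U(Y_{AB})|\psi_j\rangle$, so that $S=p^{-1/2}(\mu^2S_0+\sum_{j=1}^pS_j)$. For unit $A$ and $B$ we have $\|Y_{AB}\|\le4n^2$. Hence $\|S_j\|\le4n^2$.

Consider the random variables
$$e_j=\sum_\alpha3^{|O_\alpha|}c_\alpha\langle\psi_j|O_\alpha|\psi_j\rangle .$$
They have mean zero. By Eq. (S1), $\mathbb Ee_j^2\le\kappa^2$ and $\mathbb E[e_j\langle\psi_j|X|\psi_j\rangle]=\tau(H_0X)$ for every $X$.

Let $G=\mathbb E[e_jS_j]$, and take a unit vector $A\in V^\perp$. Energy conservation gives
$$G(A,A)=\tau(H_0\,\mathcal U(Y_{AA}))=\tau(H_0Y_{AA})+\tau(RY_{AA})-\tau(R\,\mathcal U(Y_{AA})).$$
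By cyclicity of the trace, $\tau(H_0Y_{AA})=\|[H_0,A]\|_2^2\ge g^2$. The other two terms together have modulus at most $8n^2\|R\|_2\le4n\Delta$, which is at most $g^2/2$ by Eq. (S4). Thus
$$G\ge g^2/2 \tag{S5}$$
as a matrix.

We turn this positivity into a Wegner estimate by a discrete integration by parts, in the style of Stein's method [18]. Let $F(X)=\mathrm{Tr}\arctan(X/\eta)$, so $|F|\le\pi n/2$. Draw one more product vector $\psi_{p+1}$ and put $S^+=S+p^{-1/2}S_{p+1}$. This matrix is symmetric in $\psi_1,\dots,\psi_{p+1}$. Therefore
$$\big|\mathbb E[e_{p+1}F(S^+)]\big|=\frac1{p+1}\Big|\mathbb E\Big[F(S^+)\sum_{j=1}^{p+1}e_j\Big]\Big|\le\frac{\pi\kappa n}{2\sqrt p}. \tag{S6}$$

The first derivative of $F$ in a direction $X'$ is $\mathrm{Im}\,\mathrm{Tr}[(X-i\eta)^{-1}X']$. The second derivative consequently has modulus at most $n\|X'\|^2/\eta^2$. With $\Gamma=\eta(S^2+\eta^2)^{-1}$, Taylor's theorem gives
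$$\Big|F(S^+)-F(S)-p^{-1/2}\,\mathrm{Tr}(\Gamma S_{p+1})\Big|\le\frac{8n^5}{p\eta^2}\le\frac n{\sqrt p}.$$
Multiply by $e_{p+1}$ and average. Since $\psi_{p+1}$ is independent of $S$, the term $F(S)$ drops out. Equations (S5) and (S6) yield
$$\frac{g^2}2\,\mathbb E\,\mathrm{Tr}\,\Gamma\le\mathbb E\,\mathrm{Tr}(\Gamma G)\le3\kappa n .$$
An eigenvalue in $[-\eta,\eta]$ forces $\mathrm{Tr}\,\Gamma\ge1/(2\eta)$. By Markov's inequality this has probability at most $12\kappa n\eta/g^2=\delta/3$. ∎

### B. Stability against error

*Proof of Theorem 2.* We first show that $c$ is nearly a null vector of $Z$. For traceless $Y$, the terms of $z(Y)$ are independent and have mean zero. Hence
$$\mathbb Ez(Y)^2=(1+\mu^4/p)\,\mathbb E\langle\psi|\mathcal U(Y)|\psi\rangle^2,\qquad 1+\mu^4/p\le N^2 .$$
Now $(Zc)_Q=z(i[H,Q])-z(i[R,Q])$ and $\|[R,Q]\|_2\le2\|R\|_2$. By Eqs. (S1) and (S2), $\mathbb E\|Zc\|\le N\Delta$. With probability at least $1-\delta/3$ we therefore have
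$$\|Zc\|\le\frac{3N\Delta}{\delta}\le\frac{\eta}{2n}, \tag{S7}$$
where the second inequality follows from Eq. (S4).

Next we pass from $S$ to $Z$. For unit $A,B\in V^\perp$, the Jacobi identity gives
$$Y_{AB}=i[A,X_1]-\tfrac12\,i[H_0,X_2],\qquad X_1=i[H_0,B],\quad X_2=i[A,B].$$
Both $X_1$ and $X_2$ are real combinations of strings in $\mathcal Q$, with $2$-norm at most $2n$. It follows that
$$|S(A,B)|\le2n\|ZA\|+n\|Zc\|.$$
On the event of Lemma 1, some $B$ makes the left side at least $\eta$. With Eq. (S7),
$$\|ZA\|\ge\frac{\eta}{4n}\qquad\text{for every unit }A\in V^\perp. \tag{S8}$$

We now restore the interference. For $\|X\|\le2$, phase invariance makes the variables $\langle\psi_i|X|\psi_j\rangle$ with $i\ne j$ mutually orthogonal. Each has mean square $\tau(X^\dagger X)/D\le4/D$. Their total contribution to $\langle\Psi|X|\Psi\rangle$ thus has mean square at most $4N^2/D$.

The matrix $M$ has at most $n^3$ entries, and $\|\Psi\|^2\le(p+1)N\le2N^2$. Hence, with probability at least $1-\delta/3$,
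$$\frac{\|\Psi\|^2}{\sqrt p}\hat M=Z+E,\qquad\|E\|\le\frac{6n^{3/2}N^2}{\delta}\big(\epsilon+D^{-1/2}\big). \tag{S9}$$

Finally, put $\hat c=c/\|c\|$. The output $x$ minimizes $\|(Z+E)x\|$, so $\|Zx\|\le\|Z\hat c\|+2\|E\|$. Write $x=\hat c\cos\theta+A\sin\theta$ with a unit vector $A\in V^\perp$. Equation (S8) gives
$$\frac{\eta}{4n}|\sin\theta|\le2\|Z\hat c\|+2\|E\|.$$
Since $g\le2\|H_0\|\le2\sqrt n\,\|c\|$, substituting Eqs. (S7) and (S9) proves Eq. (S3). ∎

## III. Stationarity in polynomial time

In this section $H_0$ is any Hamiltonian (1), with no condition on its gap, and $R$ is given by Eq. (3). Let $q_w(\psi)$ be the probability that two independent measurements of $H$ in the state $\psi$ differ by at most $w$. It is a coarse-grained version of the inverse effective dimension of Refs. [12,13].

Partition the real line into half-open intervals $I$ of length $w$. Let $\Pi_I$ be the spectral projections of $H$, and put $m_I=\|\Pi_I\psi\|^2$. Then
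$$\sum_Im_I^2\le q_w(\psi)\le3\sum_Im_I^2. \tag{S10}$$

**Theorem 3.** *Fix $k$, $K\ge1$ and $b\ge a\ge3$. There is a constant $C_3$ such that the following holds for all large $L$, every $H_0$, every $t\ge L^{C_3}$ and every Hermitian $O$ with $\|O\|\le1$. Write $\langle O\rangle_t=\langle\psi|e^{iHt}Oe^{-iHt}|\psi\rangle$.*

*(a) For every unit vector $\psi$, with $w=L^{-K}$,*
$$\mathbb E_R\Big|\frac d{dt}\langle O\rangle_t\Big|^2\le C\,\mathbb E_R\Big[\|[H,O]\|^2q_w(\psi)\Big]+L^{-K}.$$

*(b) For a random product vector $\psi$,*
$$\mathbb E_{R,\psi}\Big|\frac d{dt}\langle O\rangle_t\Big|^2\le L^{-K}.$$

### A. Dephasing by the square of the Hamiltonian

Let $\Lambda\ge1$, $w\in(0,1]$ and $\beta=w^2/\Lambda$. Let $u_1,u_2$ be independent, each with density proportional to $[\sin(\beta u/4)/u]^4$. Their characteristic function vanishes outside $[-\beta,\beta]$, and $\mathbb Eu_i^2\le C/\beta^2$.

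**Lemma 2.** *Let $H$ be a fixed Hermitian operator with $\|H\|\le\Lambda$. Put $Y=i[H,O]$ and $W=e^{-i(u_1H+u_2H^2)}$. For every unit vector $\phi$,*
$$\mathbb E_u|\langle W\phi|Y|W\phi\rangle|^2\le C\big(w^2+\|Y\|^2q_w(\phi)\big).$$

*Proof.* By rescaling a fixed Schwartz function, choose an even real $\chi$ whose Fourier transform equals one on $[-w,w]$, with $\int|\chi|\le C$ and $\int|\chi'|\le Cw$. Define
$$Y_{\rm low}=\int\chi(v)\,e^{iHv}Ye^{-iHv}dv=-\int\chi'(v)\,e^{iHv}Oe^{-iHv}dv .$$
Then $\|Y_{\rm low}\|\le Cw$, which accounts for the first term of the bound. The remainder $Y'=Y-Y_{\rm low}$ has norm at most $C\|Y\|$. It has no matrix elements between energies that differ by at most $w$.

Write $\langle W\phi|Y'|W\phi\rangle=\sum_{I,J}y_{IJ}$, where $y_{IJ}=\langle W\phi|\Pi_IY'\Pi_J|W\phi\rangle$. As a function of $u$, each $y_{IJ}$ is a linear combination of
$$e^{i[u_1(x-y)+u_2(x^2-y^2)]},\qquad x\in I,\quad y\in J,\quad|x-y|>w,\quad |x|,|y|\le\Lambda .$$
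Suppose $y_{IJ}$ and $y_{I'J'}$ are not orthogonal. Then there are such pairs $(x,y)$ and $(x',y')$ with
$$|(x-y)-(x'-y')|\le\beta,\qquad|(x^2-y^2)-(x'^2-y'^2)|\le\beta .$$
These imply
$$w\,|(x+y)-(x'+y')|\le\beta+2\Lambda\beta\le3w^2,$$
and hence $|x-x'|,|y-y'|\le2w$. So each $y_{IJ}$ is orthogonal to all but at most $25$ of the terms, and
$$\mathbb E_u\Big|\sum_{I,J}y_{IJ}\Big|^2\le25\,\mathbb E_u\sum_{I,J}|y_{IJ}|^2 .$$

We finish as in Ref. [13]. Let $m_I=\|\Pi_I\phi\|^2$. For each $u$, the vectors $\phi_I=\Pi_IW\phi/\sqrt{m_I}$ with $m_I>0$ are orthonormal. Therefore
$$\sum_{I,J}|y_{IJ}|^2\le\sum_{I,J}\frac{m_I^2+m_J^2}2\,|\langle\phi_I|Y'|\phi_J\rangle|^2\le\|Y'\|^2\sum_Im_I^2 .$$
Equation (S10) completes the proof. ∎

### B. Shifting the couplings

*Proof of Theorem 3(a).* Take $\Lambda=n+1$ and $w=L^{-K}$, and let $r\ge k$ be an integer to be fixed below.

Split the stray couplings into independent Gaussian parts $R=R'+R''$, where
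$$R''=\sigma\sum_{0<|P|\le2r}\xi''_PP,\qquad\sigma=L^{-2br}.$$
This is possible because $\sigma_P\ge\sigma$ for $|P|\le2r$. Let $H'$ be $H_0$ plus the terms of $R'$ of size at most $r$, and put $\zeta=\|H-H'\|$. There are at most $(3L)^j$ strings of size $j$. For large $L$, the triangle inequality gives
$$(\mathbb E\zeta^2)^{1/2}\le\sum_{j>r}(3L^{1-a})^j+\sigma(3L+1)^{2r}\le L^{-r}. \tag{S11}$$

Similarly, for each fixed $m$, the $m$th moments of $\|R\|$ and $\|H'-H_0\|$ are $O(L^{-2m})$. Thus the event
$$\mathcal G=\{\|H\|\le\Lambda,\ \|H'\|\le\Lambda\}$$
fails with probability smaller than any power of $1/L$. The same holds for the expectation of $\|H\|^2$ on its complement. We call such terms negligible.

Define
$$\Phi(H)=\big|\langle\psi|e^{iHt}\,i[H,O]\,e^{-iHt}|\psi\rangle\big|^2,\qquad\tilde\Phi=\min(\Phi,4\Lambda^2).$$
We must bound $\mathbb E\Phi(H)$, which differs negligibly from $\mathbb E\tilde\Phi(H)$. Both functions are unchanged when a multiple of the identity is added to $H$.

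Draw $u_1,u_2$ as in Sec. III A, independently of $R'$ and $R''$, and let
$$\Xi=u_1H'+u_2H'^2 .$$
This operator contains only strings of size at most $2r$, and it is independent of $R''$. Given $R'$ and $u$, adding the traceless part of $\Xi/t$ to $H$ translates the standard Gaussian vector $\xi''$ by a vector of length at most $\|\Xi\|_2/(\sigma t)$. The total variation distance between the two laws is at most this length. Since $\mathbb E\|\Xi\|_2\le C\Lambda^2/\beta$,
$$\mathbb E\tilde\Phi(H)\le\mathbb E\tilde\Phi(H+\Xi/t)+\frac{C\Lambda^4}{\beta\sigma t}. \tag{S12}$$

Put $\bar u=|u_1|+|u_2|$. On $\mathcal G$ we have
$$\|\Xi\|\le\bar u\Lambda^2,\qquad\|\Xi-u_1H-u_2H^2\|\le2\bar u\Lambda\zeta .$$
For Hermitian operators, $\|e^{-iX}-e^{-iX'}\|\le\|X-X'\|$. Hence $e^{-i(tH+\Xi)}$ is within $2\bar u\Lambda\zeta$ of $We^{-iHt}$. This error does not grow with $t$. With $\phi=e^{-iHt}\psi$ and $Y=i[H,O]$, we obtain
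$$\Phi(H+\Xi/t)^{1/2}\le|\langle W\phi|Y|W\phi\rangle|+\bar u\Lambda^2\big(8\zeta+2/t\big).$$

The variables $u$ are independent of $H$ and $\mathcal G$, so Lemma 2 applies. Moreover $q_w(\phi)=q_w(\psi)$. Combining with Eqs. (S11) and (S12), we find, up to negligible terms,
$$\mathbb E\Phi(H)\le C\,\mathbb E\big[\|Y\|^2q_w(\psi)\big]+Cw^2+\frac{C\Lambda^4}{\beta^2}\big(L^{-2r}+t^{-2}\big)+\frac{C\Lambda^4}{\beta\sigma t}.$$
Both $\Lambda$ and $1/\beta$ are bounded by powers of $L$ that do not depend on $r$. Choose first $r$, and then $C_3$, large enough that the terms after the first sum to at most $L^{-K}/2$. ∎

### C. Random product states

It remains to bound $q_w$. The spectrum of $H_0$ may be highly degenerate, so the required smoothness must also come from $R$.

**Lemma 3.** *Let $\ell\ge2$ be even, $L\ge\ell^2$ and $w=L^{-b\ell-\ell/10}$. For a random product vector $\psi$,*
$$\mathbb E_{R,\psi}\,q_w(\psi)\le13L^{-\ell/40}.$$

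*Proof.* Let $\nu_P$ be the probability that a product of $\ell$ independent uniform choices among the single-qubit operators $Z_1,\dots,Z_L$ equals $P$. This distribution is a convolution square, so by the Cauchy–Schwarz inequality it is largest at the identity. The product is the identity only if the choices can be matched in pairs. Thus
$$\max_P\nu_P\le(\ell/L)^{\ell/2}\le L^{-\ell/4}. \tag{S13}$$
The map $\mathcal Z(X)=L^{-1}\sum_iZ_iXZ_i$ is self-adjoint and trace preserving, and $\mathcal Z^\ell(X)=\sum_P\nu_PPXP$. For every projection $\Pi$ it follows that
$$\sum_P\nu_P\,\tau(\Pi P\Pi P)=\|\mathcal Z^{\ell/2}(\Pi)\|_2^2\ge\tau(\Pi)^2. \tag{S14}$$

Put $\sigma=L^{-b\ell}$. Adding an independent Gaussian multiple of the identity to $H$ does not change $q_w$. After doing so, we can write $H=H^\flat+R_\ell$ with independent terms, where $R_\ell=\sigma\sum_P\sqrt{\nu_P}\,\xi_PP$ for fresh standard Gaussians $\xi_P$. We condition on $H^\flat$.

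We first bound the mean density of states. Integration by parts is used for a similar purpose in free probability [20]. Given an interval $J$, choose a smooth nondecreasing $f$ with bounded derivative such that $|f|\le1$, and $f'\ge1/|J|$ on $J$. In an eigenbasis of $H$, Gaussian integration by parts gives
$$\mathbb E\,\tau(R_\ell f(H))=\sigma^2\sum_P\nu_P\,\mathbb E\,\frac1D\sum_{i,j}|P_{ij}|^2\,\frac{f(E_i)-f(E_j)}{E_i-E_j},$$
where the quotient means $f'(E_i)$ if $E_i=E_j$.

The left side is at most $\mathbb E\|R_\ell\|_2\le\sigma$. Every term on the right is nonnegative. Keeping only $E_i,E_j\in J$ and using Eq. (S14), the right side is at least $\sigma^2\,\mathbb E[\tau(\Pi_J)^2]/|J|$. Hence
$$\mathbb E\,\tau(\Pi_J)\le(|J|/\sigma)^{1/2}. \tag{S15}$$

Next we bound the fluctuations. For each interval $I$ of the partition, choose a smooth $f_I$ with $1_I\le f_I\le1_{3I}$ and $|f_I'|\le2/w$. Here $3I$ is $I$ together with its two neighbors. The Gaussian Poincaré inequality, Eq. (S13) and Parseval's identity give
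$$\mathrm{Var}\,\tau(f_I(H))\le\sigma^2\sum_P\nu_P\,\mathbb E\big[\tau(Pf_I'(H))^2\big]\le\sigma^2L^{-\ell/4}\,\mathbb E\,\tau\big(f_I'(H)^2\big).$$
We have $\sum_If_I\le3$ and $\sum_I(f_I')^2\le12/w^2$. Adding the squared means, bounded by Eq. (S15), to the variances gives
$$\mathbb E\sum_I\tau(\Pi_I)^2\le3\Big(\frac{3w}\sigma\Big)^{1/2}+12\,\frac{\sigma^2}{w^2}L^{-\ell/4}\le18L^{-\ell/20}. \tag{S16}$$

Finally we pass to product states. The quantum hypercontractive inequality [19], with exponents $4/3$ and $2$, states that for Hermitian $X$
$$\sum_P3^{-|P|}\tau(PX)^2\le\tau(|X|^{4/3})^{3/2}.$$
By Eq. (S1), this gives $\mathbb E_\psi m_I^2\le\tau(\Pi_I)^{3/2}$. Since $\sum_I\tau(\Pi_I)=1$, the Cauchy–Schwarz inequality yields
$$\sum_I\tau(\Pi_I)^{3/2}\le\Big(\sum_I\tau(\Pi_I)^2\Big)^{1/2}.$$
The lemma follows from Eqs. (S10) and (S16) and Jensen's inequality. ∎

*Proof of Theorem 3(b).* Choose an even constant $\ell$ such that $\Lambda^2L^{-\ell/40}\le L^{-K-1}$ for large $L$. Apply part (a) with $K$ replaced by $\max\{K+1,(b+1)\ell\}$, and average over $\psi$. Outside a negligible event, $\|[H,O]\|\le2\Lambda$. Since $q_w$ is nondecreasing in $w$, Lemma 3 bounds the result by $CL^{-K-1}\le L^{-K}$. ∎

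## IV. Single quench tomography in polynomial time

### A. With stray couplings

*Proof of Theorem 1.* Apply Theorem 2 conditionally on $R$, with $g=L^{-K}$ and $\delta=L^{-K}/4$. Choose an integer $C_1$ such that $p=L^{C_1}$ meets its hypothesis. Since $N\le2L^{2K+2}p$, the prefactor in Eq. (S3) is at most $L^{K'}$, where $K'$ depends only on $k$ and $K$.

Put $\epsilon=L^{-K-K'}/4$. It suffices to make each of the following four quantities at most $\epsilon$.

1. The term $D^{-1/2}$ is at most $\epsilon$ for large $L$.
2. The term $2n\|R\|_2$ has mean at most $12nL^{1-a}$. For a large enough constant $a$, it exceeds $\epsilon$ with probability at most $\delta$.
3. For a fixed duration, $\langle\psi|\mathcal U(i[H,Q])|\psi\rangle=\frac d{dt}\langle Q\rangle_t$. Apply Theorem 3(b) to each $Q\in\mathcal Q$, with a sufficiently large exponent. It gives $\mathbb E_Rd^2\le\delta\epsilon^2$ for every $t\ge L^{C_2}$. So $d>\epsilon$ has probability at most $\delta$.
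4. By Hoeffding's inequality, $O(n^3\epsilon^{-2}\log(n/\delta))$ copies estimate all entries of $M$ to within $\epsilon$, except with probability $\delta$. Each copy is measured qubit by qubit in Pauli bases.

Together with the failure event of Theorem 2, the total failure probability is at most $4\delta=L^{-K}$. We enlarge $C_2$, if necessary, to cover the number of copies. The postprocessing is one singular value decomposition of a matrix of size at most $n^2\times n$. ∎

### B. Without stray couplings

**Corollary.** *Let $R=0$, and take $H_0$, $p$ and $\mu$ as in Theorem 1. The protocol attains the same accuracy and success probability, with polynomial resources, in each of the following cases.*

*(i) The spectrum of $H_0$ has nondegenerate gaps, and $t$ lies outside a set, depending on $H_0$, of upper density $e^{-\Omega(L)}$ in $[0,\infty)$.*

*(ii) The duration of each run is drawn independently and uniformly from an interval of length $T\ge L^{C_4}$, where $C_4$ depends only on $k$ and $K$.*

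*Proof.* Only the bound on $d$ has to be replaced.

For (i), nondegenerate gaps means that the differences $E_i-E_j$ with $i\ne j$ are all distinct. Then the infinite-time variance of $\langle Y\rangle_t$ is at most $\|Y\|^2\sum_j|\langle E_j|\psi\rangle|^4$ [13]. For a random product vector, the last sum has mean at most $(2/3)^L$ (Ref. [17], Lemma 3). For $Y=i[H_0,Q]$, the time average of $\langle Y\rangle_t$ is zero and $\|Y\|\le2n$. So the time average of $d^2$ is at most $4n^4(2/3)^L$. By Markov's inequality, $d\le(2/3)^{L/4}$ outside a set of upper density at most $4n^4(2/3)^{L/2}$.

For (ii), $\mathcal U(i[H_0,Q])$ is the average of a time derivative. Its norm is at most $2/T$, so $d\le2n/T$. ∎

## V. Sample complexity at arbitrary times

Take $R=0$, $\mu=0$ and $U=e^{-iH_0t}$. Define
$$\gamma=\min\{\|[U,A]\|_2:\ A\in V^\perp,\ \|A\|_2=1\}.$$
By Eq. (S1), $\gamma$ is at least the gap $\lambda$ of the multiple-quench protocol of Ref. [1] in the limit of many quenches. Theorem B.1 of Ref. [2] shows that an inverse-polynomial $g$ gives an inverse-polynomial $\gamma$ for most $t\in[0,T]$, for any $T\ge1/\mathrm{poly}(L)$.

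**Theorem 4.** *Suppose $\gamma>0$, and that $\Psi$ and an upper bound $T\ge t$ are known. For $\theta_0,\delta\in(0,1)$, put*
$$\eta=\frac{c_0\gamma^2\theta_0^2}{n},\qquad h=n\log\Big(2+\frac{nT}\eta\Big)+\log\frac1\delta .$$
*Assume $Ch/\eta^2\le p\le\sqrt{\delta D}/2$. Then $O(h/\eta^2)$ copies of the final state suffice to achieve $|\sin\theta|\le\theta_0$ with probability at least $1-\delta$.*

*Proof.* Choose a grid of nonzero operators $H'\in V$ such that every Hamiltonian of the form (1) is within $\eta/T$ of one of them in operator norm. The logarithm of its size is at most $Ch$. Let $\mathcal W$ consist of the identity and the unitaries $W=e^{iH'T}U$. We show that $\Psi$ reproduces the normalized trace of every $W\in\mathcal W$.

The Gram matrix of $\psi_1,\dots,\psi_p$ differs from the identity by a matrix whose mean squared Frobenius norm is at most $p^2/D$. So its norm is at most $2$, except with probability $\delta/4$. On this event, each matrix $X^W_{ij}=\langle\psi_i|W|\psi_j\rangle$ has $\|X^W\|\le2$ and $\|X^W\|_F\le2\sqrt p$.

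Multiplying the $\psi_j$ by independent signs $s_j$ does not change the law of $\Psi$, and makes $\langle\Psi|W|\Psi\rangle=s^{\mathsf T}X^Ws$. The Hanson–Wright inequality [21], applied to real and imaginary parts, states that
$$\Pr\big(|s^{\mathsf T}Xs-\mathrm{Tr}X|>y\big)\le4\exp\Big[-c_0\min\Big(\frac{y^2}{\|X\|_F^2},\frac y{\|X\|}\Big)\Big].$$
We use it with $y=p\eta$. Also, $\mathrm{Tr}X^W$ is a sum of $p$ independent variables of modulus at most one and mean $\tau(W)$, so Hoeffding's inequality applies to it. Each of the two deviations exceeds $p\eta$ with probability at most $4e^{-c_0p\eta^2}$. By a union bound, with probability at least $1-\delta/2$,
$$\big|\langle\Psi|W|\Psi\rangle/p-\tau(W)\big|\le2\eta\qquad\text{for all }W\in\mathcal W. \tag{S17}$$

The fidelity between the final state and the known state $e^{-iH'T}\Psi/\|\Psi\|$ is $|\langle\Psi|W|\Psi\rangle|^2/\|\Psi\|^4$. By Eq. (S17), it is within $C\eta$ of $|\tau(W)|^2$. Random Clifford measurements estimate the fidelities with any $m$ given pure states, to accuracy $\eta$ and with failure probability $\delta/2$, from $O(\eta^{-2}\log(2m/\delta))$ copies [22]. We output the grid point with the largest estimate.

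The grid point nearest to $tH_0/T$ has $|\tau(W)|\ge1-\eta$. Hence the output $H'$ has $|\tau(W)|\ge1-C\eta$. For a suitable phase $\varphi$, this means
$$\|U-e^{i\varphi}e^{-iH'T}\|_2\le C\sqrt\eta .$$
The operator $A=H'/\|H'\|_2$ commutes with $e^{-iH'T}$ and has norm at most $\sqrt n$. Its component along $H_0$ commutes with $U$. Therefore
$$\gamma|\sin\theta|\le\|[U,A]\|_2\le C\sqrt{n\eta}\le\gamma\theta_0 ,$$
provided the constant in the definition of $\eta$ is small enough. ∎
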